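# The Price of Independent P-Values Under an Empirical Alternative Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

An empirical alternative hypothesis gains power by learning a test from $m$ parallel hypotheses, but its p-values lose the independence on which many multiple testing procedures rest. We ask what it costs to keep every null p-value exactly uniform and independent of all other p-values. The setting is a Gaussian linear model of fixed size, with independent responses and at least two residual degrees of freedom. Cost is the expected number of true positives lost relative to the optimal test, in a weighted integral over significance levels.

We construct a randomized procedure with exact independence whose cost is at most a power of $\log m$ for every sub-Gaussian distribution of effects, apart from one boundary case. If that distribution is known up to a rotation and the optimal test is not the F-test, the smallest cost is bounded when only uniformity is required, and of order $\log m$ when independence is required. It is $m^{1/(r+1)}$, up to logarithms, when information is shared in $r$ rounds. Sample splitting has $r=1$.

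**Keywords:** Compound p-values; Empirical Bayes; False discovery rate; Masking; Sample splitting.

## 1. INTRODUCTION

In a gene expression study, the same linear hypothesis is tested for thousands of genes, and the genes that violate it often do so in similar directions. Signorovitch (2006) identified the invariant test $T^*$ with the greatest average power and estimated it from all the genes, calling the result an empirical alternative hypothesis. The estimate has the null distribution of $T^*$ only in the limit. In one of his simulations, a nominal false discovery rate (FDR) of 10% became 16%.

Leaving each gene out of the estimate used to test it restores uniformity, but not independence. The finite-sample guarantees of Benjamini and Hochberg (1995) and Storey *et al.* (2004) assume both, as does Fisher's combination test. This paper asks how much power must be given up to have both.

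For genes $i=1,\ldots,m$ we observe independent vectors $\mathbf y_i\sim\mathcal N(\mathbf X\boldsymbol\beta_i,\sigma_i^2\mathbf I)$ and test $H_i:\boldsymbol\beta_i\in\mathcal V_0$. Let $k\ge1$ and $\nu\ge2$ be the degrees of freedom of the F-test, and put $N=k+\nu$. After the fit under $H_i$ is removed, $\mathbf y_i/\sigma_i$ has orthonormal coordinates $x_i\sim\mathcal N\{(\eta_i,0),\mathbf I_N\}$, where the standardized effect $\eta_i\in\mathbb R^k$ vanishes exactly when $H_i$ holds.

Let $u_i$ consist of the first $k$ coordinates of $x_i/|x_i|$. This point of the closed unit ball $B$ encodes the F-statistic and the direction of departure from the null. Its null law $\mu$ has Lebesgue density proportional to $(1-|u|^2)^{\nu/2-1}$. If the effects are drawn independently from $G$, which may have an atom at zero, then $u_i$ has $\mu$-density

$$g(u)=\int e^{-|\eta|^2/2}\,E\,e^{\rho\,\eta\cdot u}\,dG(\eta),\qquad \rho\sim\chi_N. \tag{1}$$

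We assume that $G$ is not concentrated at zero. For a nonconstant density $f$ of the form (1), let $T_f(u)=\mu\{f>f(u)\}$. The optimal test is $T^*=T_g$.

A *procedure* turns $u_1,\ldots,u_m$, and possibly auxiliary randomness, into p-values $T_1,\ldots,T_m$. We consider two requirements, each imposed for all fixed $\eta_1,\ldots,\eta_m$ and every $i$ with $\eta_i=0$:

i. $T_i$ is uniform on $[0,1]$;

ii. $T_i$ is independent of $(T_j)_{j\ne i}$.

A procedure is *valid* if it satisfies (i) and *exact* if it satisfies both. The null p-values of an exact procedure are mutually independent and jointly independent of the remaining p-values.

Let $\mathrm{TP}(\alpha)$ be the expected number of false nulls with $T_i\le\alpha$, and let $\mathrm{TP}^*(\alpha)$ be the same quantity for $T^*$. Write $g^*$ for the decreasing rearrangement of $g$ on $[0,1]$, so that $g=g^*(T^*)$. The *loss* of a valid procedure is

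$$\mathcal L=\int_0^1\{\mathrm{TP}^*(\alpha)-\mathrm{TP}(\alpha)\}\,d\{-\log g^*(\alpha)\}. \tag{2}$$

The local false discovery rate at $T^*=\alpha$ is proportional to $1/g^*(\alpha)$, so (2) integrates lost discoveries over the logarithm of that rate. It is a total over all $m$ genes.

The closest earlier work is that of Habiger and Peña (2014), who obtain independent uniform p-values that borrow strength by splitting the data into training and test parts. McCormack and Hoff (2022) use the other groups to construct tests of linear hypotheses that satisfy (i). Lei and Fithian (2018), Li *et al.* (2021), Marandon *et al.* (2024) and Ignatiadis and Roquain (2026) control FDR with learned statistics through particular rejection rules, and Chakraborty *et al.* (2026) study the limiting power of masking methods. The conformal p-values behind some of these methods are dependent, and Fisher's test can fail for them (Bates *et al.* 2023). To our knowledge, the smallest loss compatible with (i) and (ii) has not been studied.

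Section 2 gives two examples, and Section 3 describes a class of exact procedures. Section 4 constructs one with polylogarithmic loss and no knowledge of $G$. Section 5 shows that, when the orientation of the effects is unknown, a logarithmic loss is unavoidable and splitting loses about $\sqrt m$. Section 6 discusses limitations. The longer proofs are in the Appendix.

## 2. EXAMPLES

### 2.1 Two-sample problem

Here $k=1$. Under the null, the sign of a t-statistic is independent of its two-sided p-value. A first batch of genes can therefore keep their usual p-values and also publish their signs.

If positive signs predominate, a second batch can use the asymmetric p-value $\min\{U/w,(1-U)/(1-w)\}$, where $U$ is the upper-tail p-value and $w>1/2$. These genes may no longer publish their signs. They may publish $I(U<w)$, which is independent of the new p-value under the null. What a gene can disclose changes with the test being used.

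### 2.2 Three-sample problem

Here $k=2$. Suppose that the effects are distributed symmetrically along an unknown line, so that $T^*$ is the test for trend along that line. Given a trial axis $e$, test a gene by $|u\cdot e|$ and publish

$$S=\operatorname{sgn}\{(u\cdot e)(u\cdot e^\perp)\}.$$

Reflection in the axis preserves $\mu$ and the p-value and reverses $S$. For a null gene, $S$ is thus a fair coin independent of the p-value. For a false null, $S$ tends to point toward the true line, unless the trial axis is parallel or perpendicular to it. The axis can be improved repeatedly while each gene keeps the full power of the current test.

## 3. EXACT PROCEDURES

The statistics published in Section 2 are discontinuous. Under a mild condition, some discontinuity or randomization is necessary.

**Proposition 1** *Let an exact procedure be a nonrandomized continuous function on $B^m$. Suppose that, whenever the other observations are fixed, each $T_i$ is maximized at a single value of $u_i$. Then each $T_i$ depends on $u_i$ alone.*

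The F-test has a single maximizer. So does $T_f$ whenever the support of the mixing distribution spans $\mathbb R^k$, since $f$ is then strictly convex.

We say that a procedure *uses $r$ rounds* if it has the following form. In each round, every gene independently publishes a message drawn from a Markov kernel that depends on its own $u_i$ and on the messages of earlier rounds. After the last round, the $T_i$ are drawn independently from kernels that depend on $u_i$ and all the messages. When $H_i$ holds, $T_i$ must be uniform given the messages.

Setting aside training genes, which receive uninformative p-values, uses one round. So does splitting the arrays and reducing each part invariantly, or splitting each observation by added noise in the manner of Leiner *et al.* (2025).

**Lemma 1** *A procedure that uses finitely many rounds is exact.*

*Proof.* By induction on the rounds, the $u_i$ are independent given the messages. Hence so are the $T_i$. A null $T_i$ is therefore uniform given the messages and the other p-values. ∎

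For integers $R\ge1$, let $\mathcal F_R$ be the set of densities (1) whose mixing distribution satisfies $\int e^{|\eta|^2/R}dG\le2$. Call $G$ *sub-Gaussian* if this holds for some $R$. Then $g$ is convex, analytic and bounded away from zero and infinity on $B$ (see the Appendix), and $g^*$ is continuous and strictly decreasing. Let $E_i$ denote expectation when gene $i$ is null and the other effects are drawn from $G$.

**Lemma 2** *For sub-Gaussian $G$ and any valid procedure,*

$$\mathcal L=\sum_iE\log\frac{g(u_i)}{g^*(T_i)}\;\asymp\;\sum_iE_i\{g(u_i)-g^*(T_i)\}^2, \tag{3}$$

*with constants depending only on the minimum and maximum of $g$.*

*Proof.* Null genes are rejected with probability $\alpha$ by both tests, so true positives may be replaced by rejections in (2). Fubini's theorem gives the equality. With $x=g(u_i)$ and $y=g^*(T_i)$ we have $E_ix=E_iy=1$, so the $i$th term is $E_i\{x\log(x/y)-x+y\}$. The integrand is comparable to $(x-y)^2$. ∎

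## 4. ESTIMATING $T^*$ WITH EXACT P-VALUES

Let $P_f$ be conditional expectation under $\mu$ given $f(u)$. Suppose that $|h|\le1$ and $P_fh=0$. A gene tested with $T_f$ can publish a random sign with conditional mean $h(u_i)$. Under the null, this sign is a fair coin independent of the p-value. The construction combines masking, as in Lei and Fithian (2018), with the one-bit messages used in local privacy (Duchi *et al.* 2018).

These signs measure only $(I-P_f)g$, the variation of $g$ along the level sets of $f$. Apart from a rough initial estimate, this is all the information needed to improve the test.

Let $m\ge3$ and $L=\lceil\log m\rceil$. Let $\mathcal H$ be the space of polynomials on $B$ of degree at most $L^2$, and let $M$ be its dimension. For every $f$ there are functions $h_1^f,\ldots,h_M^f$ with

$$|h_l^f|\le1,\qquad P_fh_l^f=0,\qquad \|(I-P_f)p\|_1\le2\sum_l\Big|\int p\,h_l^f\,d\mu\Big|\quad(p\in\mathcal H), \tag{4}$$

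where $\|\cdot\|_1$ is the norm of $L_1(\mu)$. Indeed, Auerbach's lemma gives the space $(I-P_f)\mathcal H$ a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem these functionals are represented by functions $|\psi_l|\le1$. Take $h_l^f=(I-P_f)\psi_l/2$, padding the list with zeros if necessary.

Divide the genes into batches of sizes $m_j=2^jL^{30N}$, $j=0,1,\ldots$, the last of which may be incomplete. Start from $f_0\equiv1$ and treat batch $j$ as follows.

1. Report $T_i=T_{f_j}(u_i)$. If $f_j$ is constant, report an independent uniform variable.
2. Assign $\lfloor m_j/M\rfloor$ genes to each $l$. Each publishes a random sign with conditional mean $h_l^{f_j}(u_i)$. Let $\bar S_{jl}$ be the average of these signs.
3. Choose $f_{j+1}\in\mathcal F_R$, with $R$ as small as possible, such that
$$\Big|\bar S_{sl}-\int f_{j+1}h_l^{f_s}\,d\mu\Big|\le\Big(\frac{6L}{\lfloor m_s/M\rfloor}\Big)^{1/2}\quad\text{for all }s\le j\text{ and all }l. \tag{5}$$
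If there is no such density, put $f_{j+1}\equiv1$.

The last batch performs only step 1.

Call $G$ *regular* if $g$ either has a critical point in the interior of $B$ or has none in $B$. This excludes only the case in which the set of critical points just touches the unit sphere. Every symmetric $G$ is regular, because the origin is critical. So is every $G$ whose nonzero effects lie in an open half-space bounded by a hyperplane through the origin.

**Theorem 1** *The procedure above depends only on $k,\nu$ and $m$, and is exact. If $G$ is sub-Gaussian and regular, then for each $\alpha_0<1$,*

$$\mathcal L\le C(\log m)^{30N+1},\qquad \sup_{\alpha\le\alpha_0}\{\mathrm{TP}^*(\alpha)-\mathrm{TP}(\alpha)\}\le C(\log m)^{30N+1},$$

*where $C$ depends only on $k,\nu,G$ and $\alpha_0$.*

Thus the average power at a fixed level approaches the optimum at the rate $1/m$, up to logarithms.

The proof does not need $f_j$ to approach $g$ quickly. It tracks only the largest ranking error,

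$$\Delta(f)=\sup\{g(u')-g(u):\ u,u'\in B,\ f(u)\ge f(u')\}.$$

The main step is a contraction inequality, in which $\|\cdot\|$ is the supremum norm.

**Lemma 3** *Let $G$ be regular with $g\in\mathcal F_R$. There is a constant $C$ such that, for all large $m$ and all $f,\tilde f\in\mathcal F_R$ with $\|f-g\|\le L^{-13}$ and $\|\tilde f-g\|\le L^{-13}$,*

$$\Delta(\tilde f)\le\tfrac12\Delta(f)+CL^{12N}\|(I-P_f)(\tilde f-g)\|_1+4/m.$$

## 5. ALTERNATIVES KNOWN UP TO ROTATION

To separate the cost of independence from the cost of learning, suppose that only the orientation of the effects is unknown, as in Section 2.2. The possible densities are $g_O(u)=g(O^tu)$ for orthogonal $O$, and they share the same $g^*$. Let $D$ be the dimension of this orbit. We have $D\ge1$ exactly when $k\ge2$ and $T^*$ is not the F-test.

Let $\bar{\mathcal L}$ be the loss averaged over $O$ with respect to Haar measure. Procedures in this section may depend on $G$ but not on $O$.

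**Theorem 2** *Let $G$ be sub-Gaussian with $D\ge1$, and fix $r\ge1$. There are positive constants $c$ and $C$ such that the following hold for all large $m$.*

*(a) Some valid procedure has $\bar{\mathcal L}\le C$.*

*(b) Every exact procedure has $\bar{\mathcal L}\ge\frac D2\log m-C$, and some exact procedure has $\bar{\mathcal L}\le C\log m$. The lower bound holds for every valid procedure whose p-values are independent when all the nulls are true.*

*(c) Every procedure that uses $r$ rounds has $\bar{\mathcal L}\ge c\,m^{1/(r+1)}(\log m)^{-6}$, and some such procedure has $\bar{\mathcal L}\le Cm^{1/(r+1)}$.*

The reason for (b) is that independence makes $\prod_ig^*(T_i)$, averaged over any auxiliary randomness, a probability density for the whole data set. By (3), the loss is at least its Kullback–Leibler divergence from the truth. A single density cannot be close to all the rotated alternatives, and the resulting penalty is the redundancy of universal coding (Rissanen 1984; Clarke and Barron 1990). The dependence on the number of rounds in (c) has an analogue in batched bandit problems (Perchet *et al.* 2016).

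Signorovitch (2006, Remark E) recommends invariance under a common rotation of all the genes. If a procedure has this invariance in distribution, its loss is constant on each orbit. The lower bounds then hold at every individual sub-Gaussian $G$ with $D\ge1$.

## 6. DISCUSSION

Exact independence has a price, but a much smaller one than splitting pays. With unknown orientation, every one-round method loses about $\sqrt m$ discoveries in the sense of (2), whereas a logarithmic number of rounds brings the loss down to order $\log m$.

Theorem 1 is a statement about rates. Its exponent has not been optimized, its first batch is far too large for practical values of $m$, and we report no numerical study. Exactness does not depend on these choices. It holds for any batch sizes and any rule that selects the next test from the published signs. It does depend on independence between genes.

**Remark A: Invariance and randomization**

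The direction of each residual vector is uniform on a sphere of dimension $\nu-1\ge1$ and independent of $u_i$, whatever the parameters. It can therefore supply all the random numbers that its gene needs, including one that fixes the gene's place in the order. The procedure of Section 4 then becomes a function of $\mathbf y_1,\ldots,\mathbf y_m$ alone. It is almost surely equivariant under relabeling of the genes, and invariant under $\mathbf y_i\to c_i\mathbf y_i+\mathbf X\boldsymbol\beta_{0i}$ for $c_i>0$ and $\boldsymbol\beta_{0i}\in\mathcal V_0$.

Applying one random rotation to all the $u_i$ also makes it rotation invariant in distribution. Theorem 1 is unaffected, since its constants are the same throughout an orbit.

**Remark B: What remains open**

The lower bounds concern the whole power function and make no claim about a single level $\alpha$. We have not determined the best constant multiplying $\log m$ for exact procedures, the best power of $\log m$ when $G$ is wholly unknown, or the rate for irregular $G$.

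## APPENDIX: PROOFS

Positive constants $c$ and $C$ may change from line to line and do not depend on $m$.

### Proof of Proposition 1

Fix $i$. For continuous functions $a$ and $b$, put

$$\phi(u_{-i})=\int\Big\{a(T_i)-\int_0^1a\Big\}\,b(T_{-i})\,d\mu(u_i).$$

By exactness, $\phi$ has mean zero for all $\eta_{-i}$. Expanding the integrand of (1) in powers of $\eta$ shows that $\phi$ is orthogonal to every polynomial. Being continuous, it vanishes.

Now fix $u_{-i}$. Taking $b=1$ shows that $T_i$ is uniform, so its maximum is 1, attained at a single point $u^\circ$. Let $a$ run through probability densities whose supports shrink to 1. The probability measures $a(T_i)\,d\mu$ converge to the point mass at $u^\circ$. Hence $\int b(T_{-i})\,d\mu=b\{T_{-i}(u^\circ,u_{-i})\}$ for every $b$. It follows that $T_{-i}$ is constant in $u_i$, first almost everywhere and then everywhere by continuity. This holds for each $i$. ∎

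### Properties of the mixtures

Gaussian concentration gives $Ee^{t\rho}\le\exp(t\sqrt N+t^2/2)$ for $t\ge0$. The members of $\mathcal F_R$ are therefore holomorphic and uniformly bounded on $\{u\in\mathbb C^k:|\operatorname{Re}u|^2<1+1/R\}$. By Cauchy's estimates, they are uniformly Lipschitz on $B$ and lie within $C/m$ of their Taylor polynomials in $\mathcal H$. They are uniformly bounded below on $B$, since $G(|\eta|^2\le2R)>1/2$.

Differentiating (1) twice shows that, for each direction $e$, either $g$ is constant along $e$ or $\partial_e^2g>0$ throughout $B$. The second case occurs for some $e$.

Call a family of functions on $B$, or on a fixed compact interval, *Gevrey-bounded* if all directional derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$ for every $j\ge0$. This property is preserved by sums, products and composition with a fixed analytic map, and there are cutoff functions that have it (Rodino 1993, Chapter 1). For $v$ in such a family,

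$$\|\nabla v\|\le CL^3(\|v\|+1/m). \tag{6}$$

To see this, take a segment of length $c/L$ in the domain, starting at a given point. If $c$ is small, the Taylor polynomial of degree $L$ at that point approximates $v$ on the segment within $Ce^{-L}\le C/m$. Markov's inequality states that a polynomial $p$ of degree $L$ on an interval of length $t$ satisfies $\|p'\|\le2L^2\|p\|/t$. This bounds the directional derivative. At every point the available directions contain a spherical cap of fixed size, so (6) follows.

For $z\in B$ and small $t$, let $U(z,t)$ be the closed ball with center $(1-3t)z$ and radius $t$. Its double, the concentric ball of radius $2t$, lies within $5t$ of $z$ and at distance at least $t$ from the unit sphere.

### Proof of Lemma 3

Put $\delta=\tilde f-g$. We split $\delta$ into a function of $g$, which does not affect the ranking, and a remainder, which the signs detect.

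*Step 1: the decomposition.* Let $z_0$ and $z_1$ minimize and maximize $g$ on $B$, with values $a_0<a_1$. Take $z_0$ to be an interior critical point if there is one. Put $\ell(x)=z_0+x(z_1-z_0)$ and $q=g\circ\ell$, so that $q''>0$.

If $g$ has no critical point in $B$, then $|z_0|=1$ and $\nabla g(z_0)$ is a negative multiple of $z_0$. Hence $q'(0)>0$, and $q^{-1}$ is analytic near $[a_0,a_1]$. In this case define $\varphi=\delta\circ\ell\circ q^{-1}$.

Otherwise, by regularity, $z_0$ is interior and $q'(0)=0$. Write $q=a_0+w^2$, where $w$ is analytic with $w'>0$ near $[0,1]$. Put $F=\delta\circ\ell\circ w^{-1}$ and

$$\varphi(a)=\chi(a)\,\frac{F(\sqrt{a-a_0})+F(-\sqrt{a-a_0})}2+\{1-\chi(a)\}F(\sqrt{a-a_0}).$$

Here $0\le\chi\le1$ is a fixed Gevrey cutoff, equal to 1 near $a_0$, with support small enough that all the points used lie in $B$. The average in the first term is an even holomorphic function of $\sqrt{a-a_0}$, so it is holomorphic in $a$ near $a_0$.

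In both cases, $\varphi$ and

$$v=\delta-\varphi\circ g$$

range over Gevrey-bounded families. Moreover, $\varphi(a)$ is a convex combination of values of $\delta$ on $\{u\in B:g(u)=a\}$. Consequently $v$ takes both a nonnegative and a nonpositive value on every level set of $g$, and $\|\varphi\|\le L^{-13}$. By (6), $\|\varphi'\|\le1/16$ for large $m$.

Let $V=\|v\|$. If $\tilde f(u)\ge\tilde f(u')$ and $g(u')>g(u)$, then $\frac{15}{16}\{g(u')-g(u)\}\le2V$. Therefore

$$\Delta(\tilde f)\le4V. \tag{7}$$

We may assume that $V\ge1/m$. We also assume that $v(z)=V$ for some $z$, the other sign being symmetric.

*Step 2: two balls with common levels.* By (6), $v$ has Lipschitz constant at most $CL^3V$. For $t=cL^{-3}$ with $c$ small, $v\ge3V/4$ on the double $W$ of $U=U(z,t)$. Since $\partial_e^2g\ge c$ for some $e$, the interval $g(U)$ has length at least $ct^2$.

Choose $z'$ such that $g(z')$ is the midpoint of this interval and $v(z')\le0$. For $t'=c't^2$ with $c'$ small, $U'=U(z',t')$ satisfies $g(U')\subset g(U)$, and $v\le V/4$ on its double $W'$. The interval $g(U')$ has length at least $ct'^2$. Thus $g(U)$ and $g(U')$ both contain an interval $J$ of length $\lambda=cL^{-12}$. Let $J'$ be its middle half.

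In $U$, take a segment along which $g$ runs from one end of $J$ to the other, and translate it perpendicularly by vectors of length at most $c\lambda$. The translates stay in $W$. Since $\|f-g\|\le\lambda/8$ for large $m$, the Lipschitz function $f$ takes every value in $J'$ on each translate. Also, $\mu$ has density at least $c\lambda^{\nu/2-1}$ on $W$. By Fubini's theorem,

$$\mu\{u\in W:f(u)\in A\}\ge c\lambda^{N-1}|A|\qquad\text{for Borel }A\subset J'. \tag{8}$$

The same argument applies to $W'$.

*Step 3: detection.* For $y\in J'$, let $b(y)$ be the minimum of $\delta$ on $W\cap\{f=y\}$, and let $\tilde b(y)$ be its maximum on $W'\cap\{f=y\}$. Points with the same value of $f$ have values of $g$ within $\Delta(f)$ of each other. Hence

$$b(y)-\tilde b(y)\ge V/2-\Delta(f)/16.$$

Write $P_f\delta=\zeta(f)$. By (8),

$$\|(I-P_f)\delta\|_1\ge c\lambda^{N-1}\int_{J'}\{(b-\zeta)_++(\zeta-\tilde b)_+\}\,dy\ge c\lambda^N\{V/2-\Delta(f)/16\}.$$

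Together with (7), this proves the lemma. ∎

### Proof of Theorem 1

Exactness follows from Lemma 1, with one round per batch, because $P_fh_l^f=0$. For the bounds we may assume that $m$ is large. Fix $R$ with $g\in\mathcal F_R$.

By Hoeffding's inequality, applied conditionally on the earlier batches, $g$ violates any one constraint in (5) with probability at most $2m^{-3}$. It therefore satisfies all of them with probability at least $1-2m^{-2}$. On this event every $f_j$ belongs to $\mathcal F_R$. From (4), (5), polynomial approximation and $M\le CL^{2k}$,

$$\|(I-P_{f_s})(f_{j+1}-g)\|_1\le CM^{3/2}L^{1/2}m_s^{-1/2}\le CL^{3N}m_s^{-1/2},\qquad s\le j. \tag{9}$$

For $s=0$, the left side is $\|\delta\|_1$ with $\delta=f_{j+1}-g$. If $\|\delta\|\ge1/m$, then (6) shows that $|\delta|\ge\|\delta\|/2$ on a set of $\mu$-measure at least $cL^{-3N}$. In either case,

$$\|f_{j+1}-g\|\le CL^{6N}m_0^{-1/2}\le L^{-13}.$$

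This gives $\Delta(f_1)\le CL^{6N}m_0^{-1/2}$ and allows Lemma 3 to be applied. With (9),

$$\Delta(f_{j+1})\le\tfrac12\Delta(f_j)+CL^{15N}m_j^{-1/2},\qquad j\ge1.$$

Induction yields $\Delta(f_j)\le CL^{15N}m_j^{-1/2}$. Since $\Delta$ is always bounded, and there are at most $CL$ batches,

$$\sum_{j\ge0}m_jE\,\Delta(f_j)^2\le CL^{30N+1}. \tag{10}$$

Next, the definition of $\Delta=\Delta(f)$ gives

$$\mu\{g>g(u)+\Delta\}\le T_f(u)\le\mu\{g\ge g(u)-\Delta\}.$$

Hence $|g(u_i)-g^*(T_i)|\le\Delta(f_j)$ for gene $i$ in batch $j$. This also holds when $f_j$ is constant. Since $f_j$ does not depend on $u_i$, (3) and (10) give the bound on $\mathcal L$.

Finally, put $a=g^*(\alpha)$. Validity gives

$$\mathrm{TP}^*(\alpha)-\mathrm{TP}(\alpha)=\sum_iE_i\big(\{g(u_i)-a\}\,[I\{g(u_i)\ge a\}-I\{g^*(T_i)\ge a\}]\big).$$

Given $f_j$, each term is at most $\Delta\,\mu(|g-a|\le\Delta)$, with $\Delta=\Delta(f_j)$. Let $a_0=\min g$ and suppose that $\Delta<a-a_0$. By convexity, shrinking $B\cap\{g\le a+\Delta\}$ toward a minimizer by the factor $(a-a_0-\Delta)/(a-a_0+\Delta)$ places it inside $\{g\le a-\Delta\}$. As $\mu$ has a bounded density,

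$$\mu(|g-a|\le\Delta)\le C\Delta/(a-a_0).$$

For larger $\Delta$ this inequality is trivial. Since $a-a_0\ge g^*(\alpha_0)-a_0>0$, the second bound follows from (10). ∎

### Proof of Theorem 2

Let $\mathcal O=\{g_O\}\subset L_2(\mu)$. Let $\Pi$ be orthogonal projection onto the polynomials of a fixed degree; it commutes with rotations. As the degree increases, the stabilizers of $\Pi g$ decrease to that of $g$. A decreasing sequence of closed subgroups of a compact Lie group is eventually constant, so we can choose the degree to make the two stabilizers equal.

Then $\Pi$ maps $\mathcal O$ bijectively onto a compact $D$-dimensional submanifold of a Euclidean space. Its inverse is smooth, and hence Lipschitz. From $s$ genes, the sample means of an orthonormal polynomial basis give an unbiased estimate $\widehat\Pi$ of $\Pi g_O$. Let $\hat g\in\mathcal O$ minimize $\|\Pi\hat g-\widehat\Pi\|_2$. Hoeffding's inequality gives

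$$Pr(\|\hat g-g_O\|_2>t)\le Ce^{-cst^2},\qquad E\|\hat g-g_O\|_2^2\le C/s. \tag{11}$$

For $f\in\mathcal O$ we have $g^*(T_f)=f$. By (3), a gene tested with an $f\in\mathcal O$ chosen from other genes contributes at most $CE\|f-g_O\|_2^2$ to the loss.

*Part (a).* Test each gene with the estimate $\hat g$ computed from the other $m-1$ genes, and use (11).

*Upper bounds in (b) and (c).* Let $\{A_l\}$ be an orthonormal basis of the skew-symmetric matrices. For $f\in\mathcal O$, redefine

$$h_l^f(u)=\|\nabla g\|^{-1}\frac d{dt}f(e^{tA_l}u)\Big|_{t=0}.$$

Then $|h_l^f|\le1$. Also $P_fh_l^f=0$, because $\int Z\{f(e^{tA_l}u)\}\,d\mu$ is constant in $t$ for every smooth $Z$.

The $h_l^f$ span the tangent space of $\mathcal O$ at $f$. The map $\tilde f\mapsto(\int\tilde fh_l^f\,d\mu)_l$ is therefore bi-Lipschitz on $\{\tilde f\in\mathcal O:\|\tilde f-f\|_2\le2t_0\}$ for some $t_0>0$. By symmetry, the constants do not depend on $f$.

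Use batches of sizes $m_0,m_1,\ldots$, to be chosen below. Batch 0 publishes its data, receives independent uniform p-values, and yields $f_1=\hat g$. Batch $j\ge1$ is tested with $T_{f_j}$ and publishes signs for the $h_l^{f_j}$ in equal shares. Choose $f_{j+1}\in\mathcal O$ within distance $t_0$ of $f_1$ to fit the averages of these signs by least squares. This procedure is exact by Lemma 1.

On the event $\|f_1-g_O\|_2\le t_0$, the bi-Lipschitz bound applies at every step. Hence

$$E\|f_{j+1}-g_O\|_2^2\le C/m_j+Ce^{-cm_0},$$

and so

$$\mathcal L\le C\Big(m_0+\sum_j\frac{m_{j+1}}{m_j}+me^{-cm_0}\Big).$$

For (b), take $m_j=2^j\lceil C_1\log m\rceil$ with $C_1$ large. For (c), take $m_j=\lceil m^{(j+1)/(r+1)}\rceil$ for $j<r$, and put the remaining genes in a last batch that publishes nothing.

*Lower bound in (b).* Put $Q=E\{\prod_ig^*(T_i)\mid u_1,\ldots,u_m\}$. Independence under the global null gives $\int Q\,d\mu^m=1$. By (3) and Jensen's inequality, the loss at $O$ is at least $\mathrm{KL}(g_O^{\otimes m}\|Q)$.

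Let $\phi_O=m\|\widehat\Pi-\Pi g_O\|_2^2$, computed from all $m$ genes. Its mean under $g_O$ is bounded. The variational inequality for relative entropy gives

$$\mathrm{KL}(g_O^{\otimes m}\|Q)\ge-C-\log\int Qe^{-\phi_O}d\mu^m.$$

The Haar measure of the set of $O$ for which $\Pi g_O$ lies in a given ball of radius $t$ is at most $Ct^D$. Thus $\int e^{-\phi_O}dO\le Cm^{-D/2}$ for every data set. Averaging over $O$ and applying Jensen's inequality again gives $\bar{\mathcal L}\ge\frac D2\log m-C$.

*Lower bound in (c).* Since $D\ge1$, there is a group $O_t$ of rotations in one coordinate plane such that $g_t=g_{OO_t}$ satisfies

$$c|t-t'|\le\|g_t-g_{t'}\|_2\le\|g_t-g_{t'}\|\le C|t-t'| \tag{12}$$

for small $|t-t'|$, uniformly in $O$. Fix $O$, and let $\Lambda$ be one plus the average of the loss $\mathcal L(t)$ over $t\in[0,2\pi]$. By invariance of Haar measure, it suffices to bound $\Lambda$ from below.

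Let $\mathcal S_j$ denote the messages through round $j$, and $P_t^j$ their law under $g_t$. Let $E_0$ denote expectation under the global null, and put

$$\gamma_{ij}(t)=E_0\{g_t(u_i)\mid\mathcal S_j\}\in[c,C].$$

The $u_i$ are conditionally independent given $\mathcal S_j$. Hence $P_t^j$ has density $\prod_i\gamma_{ij}(t)$ relative to the null law, and $\gamma_{ij}$ depends only on $\mathcal S_{j-1}$ and gene $i$'s message in round $j$.

Given $\mathcal S_{j-1}$, regard $\Gamma_j(t)=(\gamma_{ij}(t)-1)_i$ as a vector in the Hilbert space with squared norm $|x|^2=\sum_iE_0(x_i^2\mid\mathcal S_{j-1})$. It has three properties.

1. *Messages are costly:* the mean of $|\Gamma_j(t)|^2$ under $P_t^{j-1}$ is at most $C\mathcal L(t)$. Indeed, $E_i\{g_t(u_i)-g^*(T_i)\mid\mathcal S_j\}=\gamma_{ij}(t)-1$. Apply (3) and Jensen's inequality, noting that the law of $\mathcal S_{j-1}$ under $E_i$ is within constant factors of $P_t^{j-1}$.

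2. Given $\mathcal S_{j-1}$, the laws of round $j$ under $t$ and $t'$ are within $C|\Gamma_j(t)-\Gamma_j(t')|$ in total variation. They are product laws with factors $\gamma_{ij}/\gamma_{i,j-1}$, where $\gamma_{i,j-1}=E_0(\gamma_{ij}\mid\mathcal S_{j-1})$, and squared Hellinger distance is subadditive over products.

3. On $[0,2\pi]$, $\Gamma_j$ is within $m^{-1/2}$ of a vector-valued polynomial $\widetilde\Gamma_j$ of degree at most $CL$. Each $\gamma_{ij}$ is holomorphic and uniformly bounded in a fixed strip, so its Chebyshev series can be truncated at that degree with error $1/m$.

Fix a small $\varepsilon>0$, and put $b=(\Lambda/\varepsilon)^{1/2}$ and $K=\lceil L^3b/\varepsilon^2\rceil$. At level $j$, divide $[0,2\pi]$ into $K^j$ equal cells. Choose one cell uniformly, draw $t$ and $t'$ independently and uniformly from it, and let $\tau_j$ be the mean total variation distance between $P_t^j$ and $P_{t'}^j$. Then $\tau_0=0$. We claim that, for large $m$,

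$$\tau_j\le3\tau_{j-1}+C\varepsilon. \tag{13}$$

Replace both $P_t^{j-1}$ and $P_{t'}^{j-1}$ by the average law over the parent cell. This costs at most $2\tau_{j-1}$ and makes $\mathcal S_{j-1}$ independent of $(t,t')$ given that cell. The set $A=\{|\widetilde\Gamma_j|\le b\}$ is a union of at most $CL$ intervals. Under the modified law, we discard three events:

- $t\notin A$, which has probability at most $\tau_{j-1}+C\varepsilon$ by properties 1 and 3;
- $t$ lies in a component of $A$ shorter than $\varepsilon K^{1-j}/L$, which has probability at most $C\varepsilon$;
- the cell of $t$ contains an endpoint of a component, which has probability at most $CL/K\le C\varepsilon$.

Outside these events, $t$ and $t'$ lie in one component of length at least $\varepsilon K^{1-j}/L$. Markov's polynomial inequality, applied there to each scalar projection of $\widetilde\Gamma_j$, gives

$$|\Gamma_j(t)-\Gamma_j(t')|\le\frac{CL^3b}{\varepsilon K}+2m^{-1/2}\le C\varepsilon.$$

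Property 2 now proves (13). In particular, $\tau_r\le C3^r\varepsilon$.

Finally, put $p_t=\prod_i\gamma_{ir}(t)$. Under $E_i$, the triple $(u_i,\mathcal S_r,T_i)$ has density $p_t/\gamma_{ir}(t)\asymp p_t$ relative to its global null law. By (3) and (12), the losses of gene $i$ at $t$ and $t'$ sum to at least

$$cE_0\big[\min(p_t,p_{t'})\{g_t(u_i)-g_{t'}(u_i)\}^2\big]\ge|t-t'|^2\{c-C\,\mathrm{TV}(P_t^r,P_{t'}^r)\}.$$

Here we used $\min(p_t,p_{t'})=p_t-(p_t-p_{t'})_+$ and the fact that $u_i\sim\mu$ under $E_i$. Sum over $i$ and average over pairs at level $r$. For sufficiently small $\varepsilon$,

$$\Lambda\ge cmK^{-2r}\ge cm(L^6\Lambda)^{-r}.$$

Thus $\Lambda\ge cm^{1/(r+1)}L^{-6}$, which proves the bound for large $m$. ∎
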